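# On the Expressivity of Totally Positive Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Knorozova and Ronca proved that recurrent neural cascades of sign or tanh neurons with positive recurrent weights recognise, among the regular languages, exactly the star-free ones. They also showed that neither acyclicity nor positivity can simply be dropped. We ask how far their theorem extends.

We show that both hypotheses can be traded for one condition that holds in fully connected networks: all minors of the recurrent weight matrix are positive. The regular languages recognised by single-layer networks with such a *totally positive* matrix are exactly the star-free ones. Moreover, any given star-free language is recognised using *any* sufficiently large totally positive matrix, for instance the Gaussian kernel, once its columns are rescaled. The condition is sharp in two senses. Every matrix with a negative minor has a submatrix that, after rescaling, counts modulo two. And networks with $n$ neurons recognise all regular languages if positivity is required only of the minors of order $o(n)$.

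## Introduction

A Recurrent Neural Cascade (RNC) is a recurrent network in which each neuron reads only itself, the input, and the neurons before it. Knorozova and Ronca (2024a) determined the regular languages recognised by RNCs of sign or tanh neurons with positive recurrent weights. They are the star-free languages, which are also those definable in first-order logic and in linear temporal logic. This makes RNCs a natural hypothesis class for temporal patterns.

The theorem mirrors the Krohn–Rhodes decomposition. Each neuron acts as a flip-flop, and the absence of cycles prevents the flip-flops from forming a group. The same paper shows that unrestricted cycles yield all regular languages, and that one negative weight yields a language that is not star-free. Later star-free characterisations, such as those for state-space models, also rest on an acyclic arrangement of components.

It is therefore natural to ask whether the theorem is really about acyclicity. Can a network in which every neuron reads every other be confined to the star-free languages by its weights alone, and still recognise all of them?

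**Our contribution.** We show that it can, and we identify the relevant condition. A matrix is *totally positive* if all its minors are positive, and *totally nonnegative* if none is negative.

- Every star-free language is recognised by a single layer of sign or tanh neurons with a totally positive recurrent matrix and an affine output. The matrix can be prescribed in advance, up to one gain per neuron, provided it is large enough (Theorem 3).
- Cascades of totally nonnegative layers, with any nondecreasing activations, recognise no other regular language (Theorem 4). RNCs with positive weights are the case of $1\times1$ layers.
- Total nonnegativity is exactly the condition under which this limitation holds for all rescaled submatrices (Theorem 6).
- Positivity of all minors of order $o(n)$ imposes no limitation on the regular languages recognised (Theorem 7). For sign networks, order $2n/3$ does (Proposition 2).

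The first item is the main result. It does not follow by perturbing a cascade, since triangular matrices generally have negative minors, and a totally positive network has no inhibitory connection at all. Instead we store each flip-flop as an alternating pattern of signs. The earlier a flip-flop comes in the cascade, the more often its pattern alternates. A totally positive matrix never increases the number of alternations, and this one-way behaviour takes the place of acyclic wiring.

The appendix contains all proofs and a worked example.

## Part I: Background

### Recurrent Networks and Cascades

Fix a finite alphabet $\Sigma$. A *network* with $n$ neurons has a recurrent matrix $W\in\mathbb R^{n\times n}$, a bias $v_\sigma\in\mathbb R^n$ for each letter, an initial state $x_0$, and a real-valued output function $h$. On input $\sigma_1\sigma_2\cdots$ its states are

$$x_t=\varphi(Wx_{t-1}+v_{\sigma_t}),$$

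where the activation $\varphi$ is nondecreasing and acts on each coordinate. This is the standard Elman network. We put $\operatorname{sign}(0)=1$.

A *layered cascade* has state $x=(x^1,\dots,x^r)$, where each layer $x^i$ is a vector and

$$x^i_t=\varphi_i\big(W_i\,x^i_{t-1}+\beta_i(\sigma_t,x^1_{t-1},\dots,x^{i-1}_{t-1})\big).$$

The activations $\varphi_i$ are nondecreasing, and the $\beta_i$ are called input functions. A network is a layered cascade with one layer. An RNC is one whose layers are single neurons. We write $\Phi_u$ for the state update induced by a word $u$.

**Assumptions.** The states range over a compact set that is closed under the updates, and on which the updates and $h$ are continuous. This holds if all activations are tanh and the $\beta_i$ and $h$ are continuous. It also holds if all activations are sign, since the state set is then finite.

A system *recognises* $L\subseteq\Sigma^*$ if $h(x_t)\ge1$ whenever $\sigma_1\cdots\sigma_t\in L$, and $h(x_t)\le-1$ otherwise. Thus acceptance and rejection are separated by a margin.

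### Classes of Languages

A *flip-flop cascade* holds bits $b_1,\dots,b_r$. At each step, bit $b_i$ is set, reset, or left unchanged. The choice is a function of the current letter and of the previous values of $b_1,\dots,b_{i-1}$. Acceptance is a function of the final bits.

**Theorem 1** (Schützenberger 1965; Krohn and Rhodes 1965). *For a regular language $L$, the following are equivalent.*

1. *$L$ is star-free.*
2. *For all words $s,u,s'$, membership of $su^js'$ in $L$ is eventually constant in $j$.*
3. *$L$ is recognised by a flip-flop cascade.*

### Fundamentals of Total Positivity

We write $K[I,J]$ for the submatrix of $K$ with rows $I$ and columns $J$, both taken in increasing order. A matrix is *$k$-positive* if all its minors of order at most $k$ are positive. It is *$k$-nonnegative* if they are nonnegative. Both properties are preserved when rows or columns are multiplied by positive numbers.

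The Vandermonde matrices $(t_i^{\,j})$ with $0<t_1<t_2<\cdots$ are totally positive. So are the Hilbert matrix, the symmetric Pascal matrix, and the Gaussian matrix $(e^{-(i-j)^2})$, cf. (Pinkus 2010).

For a vector $y$, let $\operatorname{alt}(y)$ be the greatest length of a subsequence of nonzero entries with alternating signs. In particular $\operatorname{alt}(0)=0$. For $y\ne0$, let $\operatorname{lead}(y)$ be the sign of its first nonzero entry.

**Theorem 2** (Variation diminishing; see Pinkus 2010, Chapter 3). *Let $W$ be a totally nonnegative matrix, not necessarily square. Then $\operatorname{alt}(Wy)\le\operatorname{alt}(y)$ for every $y$. If equality holds and $y\neq0$, then $\operatorname{lead}(Wy)=\operatorname{lead}(y)$.*

## Part II: The Framework

We use one tool to limit what a network can do, and another to build networks.

### Comparing Trajectories

The sign $\operatorname{lead}(x-y)$ determines the lexicographic order of $x$ and $y$. By Theorem 2, two trajectories on the same input can change their order only by losing an alternation.

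**Lemma 1.** *Let $\Psi$ be a composition of maps $x\mapsto\varphi(Wx+v)$, where each $\varphi$ is nondecreasing and each $W$ is $k$-nonnegative. If $\operatorname{alt}(x-y)\le k$, then the lexicographic comparison of $\Psi^j(x)$ with $\Psi^j(y)$ has the same outcome for all large $j$.*

This excludes counting. Orbits need not be shown to converge, as it is enough to find one fixed point among their limit points.

**Lemma 2.** *Consider a layered cascade whose matrices are totally nonnegative, and a word $u$. Every nonempty compact set of states that $\Phi_u$ maps into itself contains a fixed point of $\Phi_u$.*

### Simulation by Copies

**Definition 1.** A *copy matrix* is a matrix $P\in\{0,1,-1\}^{n\times d}$ with exactly one nonzero entry in each row and at least one in each column. A sign network is *strict* if its output is affine, its initial state has entries $\pm1$, and on every input all arguments of the activation have absolute value at least $1$.

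The vector $Pb$ consists of copies and negated copies of the entries of $b$. If $WP$ is close to $PA$, then $W$ acts on the copies as $A$ acts on the originals. We write $\|M\|_{\max}$ for the largest absolute value of an entry of $M$.

**Lemma 3.** *Let $L$ be recognised by a strict sign network with $d$ neurons, matrix $A$, biases $v_\sigma$ and initial state $b_0$. Let $P$ be a copy matrix, and let $W$ satisfy $\|WP-PA\|_{\max}\le 1/(2d)$. Then, for every diagonal matrix $\Gamma$ with sufficiently large diagonal entries, the recurrence*

$$x_0=Pb_0,\qquad x_t=\varphi\big(\Gamma(Wx_{t-1}+Pv_{\sigma_t}+\eta_t)\big)$$

*recognises $L$ with an affine output. This holds for $\varphi\in\{\operatorname{sign},\tanh\}$ and for all disturbances with $\|\eta_t\|_\infty\le1/8$.*

The next lemma supplies the networks to be simulated. Its first part is the construction of Minsky (1967). Its second part is a version of Theorem 3 of Knorozova and Ronca (2024a) that needs no feedforward input or output networks.

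**Lemma 4.** *Every regular language is recognised by a strict sign network. If the language is star-free, the matrix can be taken lower triangular with positive diagonal.*

## Part III: Expressivity Results

### Implementation of Cascades

The central step is a fact about matrices. Up to rescaling, every large totally positive matrix approximately contains every small cascade.

**Lemma 5.** *Let $A$ be a lower triangular $d\times d$ matrix with positive diagonal, let $K$ be any totally positive matrix of order $2^d-1$, and let $\varepsilon>0$. There are positive diagonal matrices $R,G$ and a copy matrix $P$ such that*

$$\|RKG\,P-PA\|_{\max}\le\varepsilon .$$

The first neuron of the cascade is stored at the odd positions, with alternating signs. The remaining neurons are stored recursively at the even positions. For $d=3$ the state is

$$(\,b_1,\ b_2,\ -b_1,\ b_3,\ b_1,\ -b_2,\ -b_1\,).$$

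We give the copies of $b_1$ very large gains, balanced so that their contributions cancel at every even position. Total positivity then forces their total contribution to alternate along the odd positions, in phase with the stored pattern. So $b_1$ sustains itself and is insensitive to the other neurons. A bounded change in the gains lets it send any prescribed signal to them.

A simulation by copies must pay an exponential price, even if the matrix can be chosen freely. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Proposition 1.** *Let $A$ be the lower triangular $d\times d$ matrix with $1$ on the diagonal and $-1$ below it. If a totally nonnegative matrix $W$ of order $n$ and a copy matrix $P$ satisfy $\|WP-PA\|_{\max}\le3^{-d}$, then $n\ge F_{d+2}-1$.*

### Expressivity of Totally Positive Networks

Lemmas 3, 4 and 5 combine to give the main result.

**Theorem 3.** *For every star-free language $L$ there is $n_0$ with the following property. For every totally positive matrix $K$ of order at least $n_0$, there is a positive diagonal matrix $G$ such that $L$ is recognised by a network with recurrent matrix $KG$ and affine output. The activation can be sign or tanh.*

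The networks tolerate small disturbances at every step. If $K$ is symmetric, the proof also gives a network whose recurrent matrix is symmetric and totally positive.

In the other direction, Lemma 2 gives a limitation for a much larger class of systems.

**Theorem 4.** *Every regular language recognised by a layered cascade with totally nonnegative matrices is star-free.*

Together, the two theorems characterise the star-free languages by fully connected networks.

**Theorem 5.** *Fix the activation to be sign or tanh. For a regular language $L$, the following are equivalent.*

1. *$L$ is star-free.*
2. *$L$ is recognised by a network with weights $W_{ij}=g_j\,e^{-(i-j)^2}$, for some gains $g_j>0$.*
3. *$L$ is recognised by a network with a totally positive matrix.*
4. *$L$ is recognised by a layered cascade with totally nonnegative matrices.*

## Necessity of the Positivity Conditions

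Knorozova and Ronca (2024a, Theorem 7) showed that a neuron with negative weight can toggle. A negative weight is a negative minor of order one. We show that a negative minor of any order has the same effect.

**Theorem 6.** *Fix the activation to be sign or tanh. For a real matrix $K$, the following are equivalent.*

1. *$K$ is totally nonnegative.*
2. *For every square submatrix $B$ of $K$ and every positive diagonal $G$, all regular languages recognised by networks with matrix $BG$ are star-free.*
3. *No network with such a matrix $BG$ recognises $(aa)^*$.*

Consider the classes of matrices that are closed under taking submatrices and rescaling columns. By Theorem 6, the totally nonnegative matrices form the largest such class whose networks recognise no regular language beyond star-free.

One might still expect that controlling the small minors restricts the groups a network can implement. It does not.

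**Theorem 7.** *For every regular language $L$ there is $d$ such that, for every $k\ge1$, the language $L$ is recognised by a network with $d(k+1)$ neurons and a $k$-positive matrix. The activation can be sign or tanh. Hence, for every function $\kappa(n)=o(n)$, the networks with $n$ neurons and a $\kappa(n)$-positive matrix, $n\ge1$, recognise all regular languages.*

For $(aa)^*$ one can take $d=1$. This gives networks of every size that count modulo two, although all their minors other than the determinant are positive.

For sign networks, $o(n)$ cannot be replaced by $2n/3$.

**Proposition 2.** *No sign network with $n$ neurons and a $\lfloor2n/3\rfloor$-nonnegative matrix recognises $(aaa)^*$.*

## Related Work

Limitations of cascaded recurrent networks go back to Giles et al. (1995). The closest work is the characterisation by Knorozova and Ronca (2024a), which they later extended to arbitrary languages with an identity letter (2024b). Our Theorem 4 extends their negative result from scalar neurons to layers. Their argument, like ours, passes to a limit state. We have made the required compactness and margin explicit.

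Sarrof, Veitsman, and Hahn (2024) obtained a star-free characterisation for nonnegative diagonal state-space models at finite precision. Nowak, Cotterell, and Boumasmoud (2026) analyse deep recurrent models through wreath products. Both rely on a cascade structure in the architecture. For general matrices, nonnegative eigenvalues do not suffice: Petty, Merrill, and Sabharwal (2026) give a linear recurrent network with nonnegative eigenvalues that recognises $(abab)^*$. Symmetry does not suffice either, as it constrains only the repetition of two-letter words (Šíma and Wiedermann 1998).

Counting sign changes to exclude oscillation is an established method in dynamical systems. Smillie (1984) and Smith (1991) used it for tridiagonal differential equations, and Margaliot and Sontag (2019) explained those results through total positivity. Alseidi, Margaliot, and Garloff (2019) proved that bounded trajectories of periodically forced, totally positive discrete-time systems converge to trajectories with the period of the forcing. Lemma 1 is this known idea. Lemma 2 adapts it to singular matrices, non-smooth activations and several layers. The proof of Theorem 6 adapts the classical converse of Theorem 2.

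That literature shows how regular the behaviour of such systems must be. Theorem 3 shows how much they can nevertheless compute, and we know of no earlier result of this kind. Two ingredients of Lemma 5 are familiar. The cofactor vector is the usual way to prescribe the zeros of a function in a Chebyshev system. Separating scales to make feedback negligible is how symmetric networks simulate acyclic circuits, cf. (Parberry 1994).

## Conclusions and Future Work

The star-free characterisation of RNCs does not depend on acyclicity. It holds for an open set of fully connected networks, and every unbounded family of totally positive matrices already attains it after rescaling. Among conditions inherited by rescaled submatrices, the limitation extends exactly as far as total nonnegativity.

Three questions remain. First, our networks are large: their size is exponential in that of the simulated sign cascade, and doubly exponential in the number of flip-flops. Proposition 1 concerns only simulation by copies, so other encodings may do better. Second, Theorem 6 does not classify the individual matrices that are confined to the star-free languages. Third, we do not know whether Proposition 2 has an analogue for tanh.

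---

# Appendix

## Proofs for Section 'Comparing Trajectories'

### Proof of Lemma 1

We first show that the conclusion of Theorem 2 holds when $W$ is only $k$-nonnegative, provided $m=\operatorname{alt}(y)\le k$. Assume $y\ne0$, and split its coordinates into $m$ consecutive blocks, each containing nonzero entries of one sign only. Then $y=Bc$, where column $a$ of $B$ holds the absolute values of block $a$, and $c\in\{\pm1\}^m$ alternates with $\operatorname{lead}(c)=\operatorname{lead}(y)$.

The columns of $B$ are nonnegative and have disjoint supports in increasing order, so $B$ is totally nonnegative. The matrix $WB$ has $m\le k$ columns, so it is totally nonnegative by the Cauchy–Binet formula. Theorem 2 applied to $WB$ and $c$ gives the claim.

Since $\varphi$ is nondecreasing, for all $x,y$ we have

$$\varphi(Wx+v)-\varphi(Wy+v)=DW(x-y)$$

for some nonnegative diagonal matrix $D$. Its entries are the difference quotients of $\varphi$, with $0$ wherever the two arguments coincide. The matrix $DW$ is again $k$-nonnegative.

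Hence, along the two trajectories, the value of $\operatorname{alt}$ on their difference never increases, and so it is eventually constant. If the constant is $0$, the trajectories coincide from then on. Otherwise, the leading sign of their difference is constant from then on. ∎

### Proof of Lemma 2

Write $\Phi=\Phi_u$. By compactness and Zorn's lemma, the given set contains a minimal nonempty compact set $\Lambda$ with $\Phi(\Lambda)\subseteq\Lambda$. Fix $z\in\Lambda$. The limit points of the sequence $(\Phi^j(z))_j$ form a nonempty compact subset of $\Lambda$, which $\Phi$ maps into itself by continuity. By minimality, this subset is $\Lambda$.

We show that $\Lambda$ is a single point. Suppose not. List the coordinates layer by layer, and let $c$ be the first coordinate that is not constant on $\Lambda$. Say that it lies in layer $i$.

All points of $\Lambda$ agree on the layers before $i$. Those layers therefore evolve identically while $u$ is read, and layer $i$ receives the same sequence of biases from every starting point in $\Lambda$. So, on $\Lambda$, the map $\Phi$ acts on layer $i$ by one fixed map $\Psi$ of the kind in Lemma 1, with $k$ the size of the layer.

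Apply Lemma 1 to the $i$-th layers of $z$ and $\Phi(z)$. It follows that the $i$-th layer of $\Phi^j(z)$ is eventually monotone in the lexicographic order. The coordinates before $c$ are constant, so coordinate $c$ is eventually monotone. It is bounded, and hence it converges. Thus it takes the same value at all limit points, that is, on all of $\Lambda$. This contradicts the choice of $c$. ∎

## Proofs for Section 'Simulation by Copies'

### Proof of Lemma 3

Let $b_t\in\{\pm1\}^d$ be the states of the strict network, and let $h$ be its output function. Let $Q$ be a matrix that reads one copy of each neuron and corrects its sign, so that $QP=I$. Choose $\delta\in(0,1)$ so small that $\|y\|_\infty\le\delta$ implies

$$\|Wy\|_\infty\le\tfrac18\qquad\text{and}\qquad|h(Qy)-h(0)|\le\tfrac12 .$$

Suppose that every diagonal entry $\gamma$ of $\Gamma$ satisfies $\tanh(\gamma/4)\ge1-\delta$.

We show by induction that $\|x_t-Pb_t\|_\infty\le\delta$. This is clear for $t=0$. For $t\ge1$,

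$$Wx_{t-1}+Pv_{\sigma_t}+\eta_t=P(Ab_{t-1}+v_{\sigma_t})+(WP-PA)b_{t-1}+W(x_{t-1}-Pb_{t-1})+\eta_t .$$

By strictness, the first term has the signs of $Pb_t$ and entries of absolute value at least $1$. The entries of the other three terms are bounded by $\frac12$, $\frac18$ and $\frac18$. So the sum has the signs of $Pb_t$ and entries of absolute value at least $\frac14$. The claim follows for both activations.

Since $h$ is affine, we get $|h(Qx_t)-h(b_t)|\le\frac12$. Hence $x\mapsto2h(Qx)$ is a suitable output function. ∎

### Proof of Lemma 4

We first use neurons with values in $\{0,1\}$, and write $[\cdot]$ for the truth value of a condition. To define the initial state, introduce a dummy letter $\#$ that acts as the identity. Put $\sigma_0=\#$, and let the automaton be in its initial state at times $-1$ and $0$.

*Regular languages.* Let $q_t$ be the state of a deterministic automaton for $L$. For each state $q$ and each $\sigma\in\Sigma\cup\{\#\}$, use a neuron

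$$z_{q,\sigma}(t)=[\,q_{t-1}=q\text{ and }\sigma_t=\sigma\,].$$

Exactly one of these equals $1$. So every function of $(q_{t-1},\sigma_t)$, and in particular every function of $q_t$, is a linear form in $z(t)$. This gives a linear output, and it gives the update

$$z_{q,\sigma}(t+1)=\big[\,\tfrac12-[q_t\ne q]-[\sigma_{t+1}\ne\sigma]>0\,\big].$$

*Star-free languages.* Take a flip-flop cascade for $L$, by Theorem 1. Let its bits be $b_1(t),\dots,b_r(t)$, and put $q^i_t=(b_1(t),\dots,b_i(t))$. Use the neurons

$$y_i(t)=b_i(t-1)\quad(1\le i\le r),\qquad z^i_{q,\sigma}(t)=[\,q^i_{t-1}=q\text{ and }\sigma_t=\sigma\,]\quad(0\le i\le r),$$

where $q\in\{0,1\}^i$ and $\sigma\in\Sigma\cup\{\#\}$. List them in the order $z^0,y_1,z^1,\dots,y_r,z^r$.

Let $c_i(t)$ be $1$, $-1$ or $0$ according to whether bit $i$ is set, reset or left unchanged at time $t$. Both $c_i(t)$ and $[q^{i-1}_t\ne q]$ are functions of $(q^{i-1}_{t-1},\sigma_t)$, so they are linear forms in $z^{i-1}(t)$. Put

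$$s_i(t)=y_i(t)+c_i(t)-\tfrac12 .$$

Then $|s_i(t)|\le\frac32$, and $b_i(t)=1$ exactly when $s_i(t)>0$. The updates are therefore

$$
\begin{aligned}
z^0_\sigma(t+1)&=\big[\,\tfrac12-[\sigma_{t+1}\ne\sigma]>0\,\big],\\
y_i(t+1)&=\big[\,s_i(t)>0\,\big],\\
z^i_{(q,b),\sigma}(t+1)&=\big[\,(2b-1)s_i(t)-2[q^{i-1}_t\ne q]-2[\sigma_{t+1}\ne\sigma]>0\,\big].
\end{aligned}
$$

Each neuron reads only earlier neurons, except that $y_i$ also reads itself with weight $1$. Every quantity compared with $0$ has absolute value at least $\frac12$. Now give each $z$-neuron a self-weight of $\frac14$. No comparison changes, and the absolute values remain at least $\frac14$. The matrix is then lower triangular with positive diagonal. Acceptance is a function of $q^r_t$, and hence is given by a linear form in $z^r(t)$.

In both cases, replace each neuron value $z$ by $2z-1$, and multiply all arguments of the activation by $4$. The result is a strict sign network whose matrix is a positive multiple of the one above. ∎

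## Proofs for Section 'Implementation of Cascades'

### Proof of Lemma 5

We use induction on $d$. For $d=1$, take $P=G=1$ and $R=A/K$.

Let $d\ge2$, and write

$$A=\begin{pmatrix}w&0\\u&A'\end{pmatrix},\qquad w>0,\quad u\in\mathbb R^{d-1}.$$

Put $m=2^{d-1}-1$. Split the indices of $K$ into $E=\{2,4,\dots,2m\}$ and $O=\{1,3,\dots,2m+1\}$. The matrix $K[E,E]$ is totally positive of order $m$. By induction there are $R',G',P'$ with

$$\|R'K[E,E]G'P'-P'A'\|_{\max}\le\varepsilon .$$

*An alternating vector that the even positions do not see.* Define $\zeta\in\mathbb R^O$ by

$$\zeta_{2a+1}=(-1)^a\det K[E,\,O\setminus\{2a+1\}],\qquad 0\le a\le m .$$

By total positivity, $\zeta$ has the signs of $p=(1,-1,1,\dots)\in\mathbb R^O$.

For a row index $i$, consider the square matrix obtained by placing the row $K[\{i\},O]$ on top of $K[E,O]$. Expansion along the first row shows that its determinant is $K[\{i\},O]\,\zeta$. If $i\in E$, two rows coincide and the determinant is zero. If $i=2a+1$, sorting the rows takes $a$ transpositions, so the determinant equals $(-1)^a\det K[E\cup\{i\},O]$. Therefore

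$$K[E,O]\,\zeta=0,\qquad\text{and}\qquad K[O,O]\,\zeta\ \text{ has the signs of }p .$$

*Adding the signal.* The matrix $K[E,O]$ has rank $m$, so there is $\xi_0$ with $R'K[E,O]\,\xi_0=P'u$. For $M>0$, put

$$\xi=\xi_0+M\zeta,\qquad\theta=K[O,O]\,\xi .$$

Then $R'K[E,O]\,\xi=P'u$ for every $M$. For large $M$, both $\xi$ and $\theta$ have the signs of $p$. Moreover, every $|\theta_i|$ tends to infinity with $M$.

*The matrices.* On $E$, let $R$ and $G$ agree with $R'$ and $G'$. For $i\in O$, put $G_{ii}=|\xi_i|$ and $R_{ii}=w/|\theta_i|$. Displaying the rows in $O$ above those in $E$, define the copy matrix

$$P=\begin{pmatrix}p&0\\0&P'\end{pmatrix}.$$

We have $G[O,O]\,p=\xi$ and $R[O,O]\,\theta=wp$. Hence

$$RKG\,P=\begin{pmatrix}wp&R[O,O]\,K[O,E]\,G'P'\\P'u&R'K[E,E]\,G'P'\end{pmatrix},\qquad PA=\begin{pmatrix}wp&0\\P'u&P'A'\end{pmatrix}.$$

The first columns are equal, and the lower right blocks differ by at most $\varepsilon$ in each entry. The matrix $K[O,E]G'P'$ does not depend on $M$, while $R[O,O]$ tends to zero. So the upper right blocks also differ by at most $\varepsilon$ when $M$ is large. ∎

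### Proof of Proposition 1

Let $c$ be an integer vector with $\|c\|_1<3^d$. The entries of $WPc-PAc$ have absolute value less than $1$. So every nonzero entry of the integer vector $PAc$ keeps its sign in $WPc$. By Theorem 2,

$$\operatorname{alt}(PAc)\le\operatorname{alt}(WPc)\le\operatorname{alt}(Pc).\tag{1}$$

Let $e_i$ be the $i$-th unit vector, and put $N_i=\operatorname{alt}(Pe_i)\ge1$. We claim that

$$N_i\ge1+\sum_{j\ge i+2}N_j .\tag{2}$$

This is trivial for $i\ge d-1$. Fix $i\le d-2$ and signs $s_{i+2},\dots,s_d$. Define $c$ as follows, writing $S_j=\sum_{l<j}c_l$. Put $c_j=0$ for $j<i$, and put $c_i=1$ and $c_{i+1}=-2$. For $j\ge i+2$, put $c_j=0$ if $s_j=1$, and $c_j=2S_j$ if $s_j=-1$.

Then $S_j\le-1$ for $j\ge i+2$, and $\|c\|_1\le2+3^{d-2}$. Also $(Ac)_i=1$, and $(Ac)_j=c_j-S_j$ has sign $s_j$ for $j\ge i+2$. Every nonzero entry of $c$ has the same sign as the corresponding entry of $Ae_i$. Using (1) twice,

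$$N_i\ge\operatorname{alt}(PAe_i)\ge\operatorname{alt}(Pc)\ge\operatorname{alt}(PAc).$$

For each $j\in\{i,i+2,\dots,d\}$, select $N_j$ rows along which $Pe_j$ alternates. These sets of rows are disjoint. Let $T=N_i+\sum_{j\ge i+2}N_j$ be their total size.

Now choose the signs $s_j$ independently and uniformly at random. Two consecutive selected rows have opposite signs in $PAc$ with probability $1$ if they were selected for the same $j$, and with probability $\frac12$ otherwise. So some choice gives $\operatorname{alt}(PAc)\ge1+(T-1)/2$. Hence $2N_i\ge T+1$, which is (2).

Finally, put $U_i=1+\sum_{j\ge i}N_j$. By (2) we have $U_i\ge U_{i+1}+U_{i+2}$, with $U_{d+1}=U_{d+2}=1$. So $U_1\ge F_{d+2}$. The columns of $P$ have disjoint supports, and therefore $n\ge U_1-1$. ∎

## Proofs for Section 'Expressivity of Totally Positive Networks'

### Proof of Theorem 3

By Lemma 4, $L$ is recognised by a strict sign network with biases $v_\sigma$ and a lower triangular $d\times d$ matrix $A$ with positive diagonal. Put $n_0=2^d-1$ and $I=\{1,\dots,n_0\}$. Let $J$ be the set of remaining indices of $K$.

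Apply Lemma 5 to $A$ and $K[I,I]$ with $\varepsilon=1/(2d)$, obtaining $R$, $G_0$ and $P$. Extend $G_0$ to a positive diagonal matrix $G_1$ on $I\cup J$. Choose its entries on $J$ so small that

$$\|R\,K[I,J]\,G_1[J,J]\,y\|_\infty\le\tfrac18\qquad\text{for all }y\in[-1,1]^J .$$

Consider the network with matrix $KG$, where $G=\gamma G_1$. Give the neurons in $I$ the biases $\gamma R^{-1}Pv_\sigma$ and the initial state $Pb_0$. Give the neurons in $J$ zero biases and initial state $1$.

The neurons in $I$ follow the recurrence of Lemma 3 with $W=RK[I,I]G_0$ and $\Gamma=\gamma R^{-1}$. The neurons in $J$ supply the disturbance. So the network recognises $L$ when $\gamma$ is large.

The same argument applies to the matrix $\gamma G_1KG_1$, with $\Gamma=\gamma G_0R^{-1}$ and biases $\Gamma Pv_\sigma$. This matrix is symmetric if $K$ is. ∎

### Proof of Theorem 4

Suppose that the cascade recognises a regular language $L$ that is not star-free. By Theorem 1, there are words $s,u,s'$ such that membership of $su^js'$ in $L$ is not eventually constant. By regularity it is eventually periodic, say with period $p$. So any $p$ consecutive large values of $j$ include both a member and a non-member.

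Let $z_j$ be the state after reading $su^j$. The limit points of $(z_j)$ form a nonempty compact set that $\Phi_u$ maps into itself. By Lemma 2, some subsequence $z_{j_l}$ converges to a fixed point $z^*$ of $\Phi_u$. By continuity, for each $0\le i<p$,

$$h\big(\Phi_{s'}(z_{j_l+i})\big)\longrightarrow h\big(\Phi_{s'}(z^*)\big)\qquad(l\to\infty).$$

For large $l$, however, one of these $p$ values is at least $1$ and another is at most $-1$. This is a contradiction. ∎

### Proof of Theorem 5

Theorem 3, applied to a Gaussian matrix, shows that (1) implies (2). Rescaling columns preserves total positivity, so (2) implies (3). Item (3) is a special case of (4). Finally, (4) implies (1) by Theorem 4. ∎

## Proofs for Section 'Necessity of the Positivity Conditions'

### Proof of Theorem 6

If $K$ is totally nonnegative, then so is every $BG$. Hence (1) implies (2) by Theorem 4. Since $(aa)^*$ is not star-free, (2) implies (3).

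Suppose that (1) fails. Let $B$ be a square submatrix of least order with $\det B<0$. Let $\mu_{ji}\ge0$ be the minor of $B$ obtained by deleting row $j$ and column $i$, with $\mu_{11}=1$ if $B$ has order one. Put $p=(1,-1,1,\dots)$ and $\xi=-B^{-1}p$. By the cofactor formula for the inverse,

$$\xi_i=\frac{(-1)^{i-1}}{|\det B|}\sum_j\mu_{ji}.$$

The sum is positive, because $B^{-1}$ has no zero row. So $G=\operatorname{diag}(|\xi_i|)$ is a positive diagonal matrix with $Gp=\xi$, and $BG\,p=-p$.

The one-neuron network with $A=(-1)$, zero bias, initial state $1$ and output $h(b)=b$ is strict and recognises $(aa)^*$. Apply Lemma 3 with $P=p$, $W=BG$ and $\Gamma=\gamma I$. It gives a network with matrix $B(\gamma G)$ that recognises $(aa)^*$. So (3) fails. ∎

### Proof of Theorem 7

By Lemma 4, $L$ is recognised by a strict sign network with a $d\times d$ matrix $A$. Put $n=d(k+1)$. Write each index $j\in\{1,\dots,n\}$ as

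$$j=(i_j-1)(k+1)+l_j+1,\qquad1\le i_j\le d,\quad0\le l_j\le k .$$

Let $P$ be the copy matrix whose row $j$ has the entry $(-1)^{l_j}$ in column $i_j$. Then $P^{\top}P=(k+1)I$.

Let $V$ be the $n\times k$ Vandermonde matrix with entries $j^m$, for $0\le m<k$. Let $D$ be the diagonal matrix with $D_{jj}=\binom{k}{l_j}$, and put $T=VV^{\top}D$. All minors of $V$ are positive, so $T$ is $k$-positive by the Cauchy–Binet formula. Every entry of $V^{\top}DP$ has the form

$$\sum_{l=0}^{k}(-1)^l\binom kl(a+l)^m\qquad\text{with }m<k .$$

This is a $k$-th difference of a polynomial of degree less than $k$, so it vanishes. Hence $TP=0$.

For $M>0$, put

$$W=M\,T+\tfrac1{k+1}\,PAP^{\top}.$$

Then $WP=PA$. Since $W/M$ tends to $T$, the matrix $W$ is $k$-positive for large $M$. Lemma 3 gives a network with matrix $\gamma W$ that recognises $L$.

For the last statement, choose $k$ so large that $\kappa(d(k+1))\le k$. ∎

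### Proof of Proposition 2

Suppose that such a network recognises $(aaa)^*$, and write $\Phi=\Phi_a$. On input $aaa\cdots$ the states eventually run through a cycle. Its length $p$ is a multiple of $3$.

Take three distinct states of the cycle. Each coordinate takes only two values, so it distinguishes at most two of the three pairs. Hence some pair differs in at most $\lfloor2n/3\rfloor$ coordinates. Write this pair as $z$ and $\Phi^m(z)$, with $0<m<p$.

The states $\Phi^j(z)$ and $\Phi^{j+m}(z)$ are distinct for every $j$. By Lemma 1, they compare in the same way for all large $j$. So, for large $j$, the sequence

$$\Phi^j(z),\ \Phi^{j+m}(z),\ \dots,\ \Phi^{j+pm}(z)$$

is strictly monotone in the lexicographic order. Its first and last terms are equal, which is a contradiction. ∎

## Example

Let $\Sigma=\{a,b,c,e\}$ and $L=\Sigma^*ae^*c\,\Sigma^*$. Two flip-flops recognise $L$. The first, $b_1$, is set by $a$ and reset by $b$. The second, $b_2$, is set when $c$ is read while $b_1$ is high. With values $\pm1$, the second follows the update

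$$b_2\leftarrow\operatorname{sign}\big(b_1+2b_2+2[\sigma=c]\big).$$

Take $K$ to be the Pascal matrix of order three. The vector in the proof of Lemma 5 is $\zeta=(3,-1)$. With $\xi=(1,0)+2\zeta=(7,-2)$, the gains are $(7,1,2)$, and

$$K=\begin{pmatrix}1&1&1\\1&2&3\\1&3&6\end{pmatrix},\qquad W=KG=\begin{pmatrix}7&1&2\\7&2&6\\7&3&12\end{pmatrix}.$$

On the state $x=(b_1,b_2,-b_1)$ we obtain

$$Wx=(\,5b_1+b_2,\ \ b_1+2b_2,\ \ -5b_1+3b_2\,).$$

The outer coordinates have signs $b_1$ and $-b_1$, whatever the value of $b_2$. The middle coordinate is the recurrent input of the second flip-flop. Choose the biases

$$v_a=(10,0,-10),\qquad v_b=(-10,0,10),\qquad v_c=(0,2,0),\qquad v_e=0 .$$

Start from $(-1,-1,1)$ and output the middle coordinate. The resulting sign network recognises $L$, and every minor of its recurrent matrix is positive.
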